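# Separation $\sqrt{8\log k}$ Is Necessary and Sufficient for Learning Gaussian Mixtures at the Labeled Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The centers of a uniform mixture of $k$ unit-variance Gaussians in $\mathbb R^d$ can be estimated to accuracy $\varepsilon$ from about $kd/\varepsilon^2$ *labeled* samples. *Unlabeled* samples are known to be almost as good when the separation $\Delta$ between centers is a large multiple of $\sqrt{\log k}$. The exact transition has been located for random centers under an average loss. In the standard formulation, where the centers are arbitrary and every one must be recovered, it has remained open. We locate this transition and determine the exact exponent of the sample complexity on both sides of it. Suppose the weights are unknown and at least $w=k^{-a}$, that $\Delta^2=c\log k$ with $c>4$, and that $d\gg\log k$. We prove that the minimax sample complexity is
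$$
k^{o(1)}\cdot\frac d{\varepsilon^2}\left(\frac1w+\frac1{w^2}\,e^{-(\Delta-\sqrt{2\log k})^2/2}\right).
$$
Hence the labeled rate is attainable, up to a factor $k^{o(1)}$, if and only if $\Delta\ge\sqrt{2\log k}+\sqrt{2\log(1/w)}$. For uniform weights the threshold is $\sqrt{8\log k}$. For $4<c<8$, missing labels cost a factor $k^{\sqrt{2c}-c/2+o(1)}$, even though every admissible set of centers can be decoded with vanishing maximal error.

## 1 Introduction

Gaussian mixtures are a basic model of data with latent classes, and estimating their centers is one of the oldest problems in unsupervised learning (Pearson, 1894; Dasgupta, 1999). If every sample carries its class label, averaging within classes solves the problem. With smallest weight $w$ and dimension $d\ge\log k$, it recovers all $k$ centers to accuracy $\varepsilon$ from $\Theta(d/(w\varepsilon^2))$ samples. We call this the *labeled rate*.

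Without labels, the difficulty depends on the minimum distance $\Delta$ between centers. For uniform weights, Regev and Vijayaraghavan (2017) proved that polynomially many samples suffice when $\Delta\ge C\sqrt{\log k}$, and do not suffice when $\Delta=o(\sqrt{\log k})$. Kwon and Caramanis (2020) attained the labeled rate, up to logarithmic factors, when $C$ is a large enough constant. The whole passage from near-linear to super-polynomial sample complexity therefore takes place inside the constant in front of $\sqrt{\log k}$.

Romanov, Bendory and Ordentlich (2022) asked for the exact point at which labels stop mattering. To make the question tractable, they changed the problem in two ways. They drew the centers at random from a sphere, and they measured the error on average over the centers. In that model the transition occurs at channel capacity, which corresponds to $\Delta\approx2\sqrt{\log k}$ when $d\gg\log k$. This leaves the question open in its original form:

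> *At what separation can every center of every Gaussian mixture be learned at the labeled rate, and what is the cost below that separation?*

We determine this separation exactly, and we determine the cost for all $\Delta^2=c\log k$ with $c>4$. Our contributions are the following.

- **An upper bound for all separated mixtures.** For $w=k^{-a}$ and $c>4$, we construct an estimator that uses $(d/\varepsilon^2)\,k^{\Gamma(a,c)+o(1)}$ samples, where
$$
\Gamma(a,c)=\max\Big\{a,\ 2a-\big(\sqrt{c/2}-1\big)_+^2\Big\}.\tag{1}
$$
It works in every dimension and at every accuracy $\varepsilon\le1$. It needs no initialization, no bound on the norms of the centers, and no knowledge of the individual weights.

- **A matching lower bound.** When $d/\log k\to\infty$, no estimator has a smaller exponent. This remains true if the weights and all but one of the centers are revealed. The lower bound holds for every $c>0$, so the threshold for the labeled rate is exactly $\sqrt{2\log k}+\sqrt{2\log(1/w)}$.

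- **Sharp identifiability.** For $c>4$, two separated mixtures whose centers cannot be matched within $\varepsilon$ have squared Hellinger distance at least $\varepsilon^2k^{-\Gamma(a,c)-o(1)}$. The bound is dimension-free and its exponent is optimal.

These results concern sample complexity only. Our estimator uses exhaustive search. For $c\le4$ we prove a lower bound but no matching upper bound.

## 2 Related Works

**Separation and Sample Complexity.** The closest worst-case results are those of Regev and Vijayaraghavan (2017) and Kwon and Caramanis (2020). The latter combine an exhaustive initialization with a local analysis of the EM algorithm. Zhao et al. (2020) and Segol and Nadler (2021) give other local guarantees for EM. Qiao et al. (2022) study the necessary separation in low dimension, and Gassiat and Naulet (2026) study estimation of the number of components under separation. To our knowledge, earlier work identifies neither the critical constant for worst-case recovery of all centers nor the exact exponent below it.

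**Sharp Thresholds for Random Centers.** Romanov et al. (2021, 2022) establish sharp transitions for multi-reference alignment and for mixtures with random centers. They suggest that the decoding error of the centers, viewed as a channel code, may govern the difficulty of learning. Our results show that this principle does not extend to recovery of every center (Remark 1).

**Efficient Algorithms.** A long line of work reduces the separation needed for polynomial running time (Vempala and Wang, 2004; Diakonikolas et al., 2018; Hopkins and Li, 2018; Kothari et al., 2018; Liu and Li, 2022). Carpentier and Verzelen (2026) prove low-degree lower bounds for clustering. We place no restriction on computation.

**Techniques.** Selecting an estimate by a finite family of tests goes back to Le Cam (1973), Birgé (1983) and Yatracos (1985). Our candidate set uses the compression idea of Ashtiani et al. (2018). The comparison of Bayes risks in Lemma 1 is an application of classical Gaussian interpolation (Slepian, 1962; Kahane, 1986). Making a statistic insensitive to nuisance parameters to high order is also an established idea (Waterman and Lindsay, 1996; Mackey et al., 2018). Our main technical step is to use a decoder to achieve this insensitivity at $k$ centers simultaneously, at a cost independent of $k$ and $d$.

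## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $u_+=\max\{u,0\}$. A set is *$\Delta$-separated* if its distinct points are at distance at least $\Delta$. For $y\in\mathbb R^d$, the symbols $\mathbb P_y$ and $\mathbb E_y$ refer to an observation $Y\sim\mathcal N(y,I_d)$, and $\|f\|_y=(\mathbb E_yf(Y)^2)^{1/2}$. For a probability measure $\mu$, we set $\mathbb P_\mu=\int\mathbb P_y\,\mu(dy)$ and define $\mathbb E_\mu$ accordingly. The squared Hellinger distance between densities $p$ and $p'$ is $H^2=\int(\sqrt p-\sqrt{p'})^2$. Logarithms are natural.

### 3.1 Separated Gaussian Mixtures

**Definition 1 (Mixture class).** The class $\mathcal M=\mathcal M(k,d,\Delta,w)$ consists of all probability measures $\mu=\sum_{i=1}^{k'}w_i\delta_{x_i}$ on $\mathbb R^d$ such that $k'\le k$, every $w_i\ge w$, and the centers $x_i$ are $\Delta$-separated.

The learner knows $k,d,\Delta,w$ and observes i.i.d. samples from $\mathbb P_\mu$. Throughout,
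$$
w=k^{-a},\qquad\Delta=\sqrt{c\log k},
$$
where $a\ge1$ and $c>0$ are fixed and $k\to\infty$. The dimension and the accuracy may depend on $k$. The case $a=1$ contains all uniform mixtures with $k$ separated centers.

### 3.2 Minimax Sample Complexity

**Definition 2 (Sample complexity).** An estimate is *$\varepsilon$-accurate* if its centers can be put in bijection with the true centers so that corresponding points are within distance $\varepsilon$. We let $n^*(\varepsilon)$ be the least $n$ for which some estimator based on $n$ samples is $\varepsilon$-accurate with probability at least $2/3$, for every $\mu\in\mathcal M$.

## 4 Achievability with Orthogonalized Tests

We first show that the exponent (1) is attainable for every configuration of centers.

**Theorem 1 (Upper Bound).** *Fix $a\ge1$, $c>4$ and $\eta>0$. For all sufficiently large $k$, all $d\ge1$ and all $\varepsilon\in(0,1]$, there is an estimator that uses at most $(d/\varepsilon^2)\,k^{\Gamma(a,c)+\eta}$ samples and has the following guarantee. For every $\mu\in\mathcal M$, with probability $1-O(1/k)$, it is $\varepsilon$-accurate and recovers every weight to relative error $\varepsilon$.*

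The exponent has a simple origin. A sample from a center $x$ rarely moves much more than $\sqrt{2\log k}$ toward any of the other centers. This defines a region that captures almost all samples from $x$. A sample from another center enters the region with probability at most about
$$q=e^{-(\Delta-\sqrt{2\log k})^2/2}.$$
A statistic supported on the region therefore has signal $w\varepsilon$ and variance $w+q$. This suggests a sample size of $d(w+q)/(w\varepsilon)^2$.

There are two obstacles. First, when $q\gg w$, most samples in the region come from other centers, whose unknown positions and weights bias the statistic. Second, the region depends on all $kd$ unknown coordinates, and a union bound over them loses a factor of $k$.

*Proof sketch.* The proof has four steps. In **Step 1**, Gaussian integration by parts shows that no separated set is harder to decode than a regular simplex. For $c>4$, this gives a decoder whose error is polynomially small at *every* center. In **Step 2**, we use the decoder to correct any test so that its mean vanishes to high order at a prescribed set of centers. The correction is small in supremum norm, so it removes the bias without changing the order of the variance. In **Step 3**, we repeatedly shrink the total weight $\omega$ of the centers not yet located. By Step 2, the tests depend only on the $O(\omega/w)$ unlocated centers. The union bound thus shrinks together with the signal, and each round has the same cost. In **Step 4**, a local version of the tests reduces the error to $\varepsilon$. Appendix A gives the full proof. $\square$

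## 5 Optimality with a Hidden Center

We next show that a single center surrounded by all the others already forces the exponent (1).

**Theorem 2 (Lower Bound).** *Fix $a\ge1$ and $c>0$, and suppose $d/\log k\to\infty$. Then, uniformly over $\varepsilon\in(0,1]$,*
$$
n^*(\varepsilon)\ge\frac d{\varepsilon^2}\,k^{\Gamma(a,c)-o(1)}.
$$
*This holds even if the weights and $k-1$ of the centers are known. For $a=1$, it holds for uniform mixtures.*

*Proof sketch.* In **Step 1**, we place a center of weight $w$ at the origin. We place the other centers in nearly orthogonal directions, at distance about $\Delta$. At almost every sample from the origin, their combined density is at least about $q$ times the standard Gaussian density. In **Step 2**, we move the hidden center orthogonally to the others. A move of size $\varepsilon$ has $\chi^2$-divergence at most about $w^2\varepsilon^2/(w+q)$, and Fano's inequality applies. Appendix B gives the full proof. $\square$

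Together, the two theorems answer the question in the introduction.

**Corollary 1 (Exact Exponent and Sharp Threshold).** *Suppose $d/\log k\to\infty$ and $\varepsilon\in(0,1]$. For every $a\ge1$ and $c>4$,*
$$
n^*(\varepsilon)=\frac d{\varepsilon^2}\,k^{\Gamma(a,c)+o(1)}.
$$
*For every $a\ge1$ and $c>0$, we have $n^*(\varepsilon)=k^{o(1)}\,d/(w\varepsilon^2)$ if and only if*
$$
\Delta\ge\sqrt{2\log k}+\sqrt{2\log(1/w)}.
$$

*Proof.* The first claim combines Theorems 1 and 2. For the second, $\Gamma(a,c)=a$ exactly when $\sqrt c\ge\sqrt2+\sqrt{2a}$. In that case $c\ge8$ and the first claim applies. Otherwise $\Gamma(a,c)>a$ and Theorem 2 applies. $\square$

**Remark 1.** For uniform mixtures and $4<c<8$, the sample complexity is $(d/\varepsilon^2)\,k^{1+\sqrt{2c}-c/2+o(1)}$. The exponent of $k$ rises from $1$ to $2\sqrt2-1\approx1.83$ as $c$ decreases from $8$ to $4$. Throughout this range, Lemma 1 shows that every admissible set of centers is a channel code with polynomially small maximal error. Decodability therefore does not imply that every center can be learned at the labeled rate. The rare errors of $k-1$ components can all fall on the remaining one.

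The same tests give the optimal quantitative form of identifiability.

**Corollary 2 (Hellinger Modulus).** *Fix $a\ge1$ and $c>4$. For every $d$ and every $\varepsilon\in(0,1]$, if the centers of $\mu,\nu\in\mathcal M$ cannot be matched within distance $\varepsilon$, then*
$$
H^2(\mathbb P_\mu,\mathbb P_\nu)\ge\varepsilon^2k^{-\Gamma(a,c)-o(1)}.
$$
*When $d/\log k\to\infty$, the exponent cannot be improved.*

The proof is in Appendix B.2.

## 6 Conclusion

We determined the separation at which arbitrary Gaussian mixtures with identity covariance can be learned at the labeled rate, and the exact minimax exponent for all $\Delta^2=c\log k$ with $c>4$. In this range, the hardest instance has a single unknown center, and not knowing the rest of the mixture costs only a factor $k^{o(1)}$. The exact exponent for $c\le4$, and in dimension $d=O(\log k)$, is not determined here. Formula (1) cannot hold for all $c>0$, because of the super-polynomial lower bound of Regev and Vijayaraghavan (2017).

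---

# Supplementary Materials

## A Proof of Achievability

**Theorem 1 (restated).** *For fixed $a\ge1$, $c>4$, $\eta>0$ and large $k$, a sample of size $(d/\varepsilon^2)k^{\Gamma(a,c)+\eta}$ suffices to recover all centers to distance $\varepsilon$ and all weights to relative error $\varepsilon$, with probability $1-O(1/k)$.*

Fix $\tau\in(0,1)$ with $c/(1+\tau^2)>4$. Given $Y\sim\mathcal N(y,I)$, draw an independent $\xi\sim\mathcal N(0,I)$ and set
$$
Y'=Y+\tau\xi,\qquad Y''=Y-\xi/\tau.
$$
These vectors are independent. Both have mean $y$, and their covariances are $(1+\tau^2)I$ and $(1+\tau^{-2})I$.

Fix $0<\gamma\le\min\{\gamma_0,0.01\}$, where $\gamma_0$ is given by Lemma 1. Define
$$
\delta=k^{-\gamma/3},\qquad r=\lceil3a/\gamma\rceil+2,\qquad t=1+\sqrt{2(1+2\gamma)\log k},
$$
$$
q=e^{-(\Delta-2-t)^2/2},\qquad V=\frac1w+\frac q{w^2}.
$$
Constants $C$, asymptotic notation and the phrase "large $k$" depend only on $a,c,\tau,\gamma$, and on the constant $s$ where it appears. They never depend on $d$ or $\varepsilon$. All statements below assume that $k$ is large. In particular, $\Delta-2>t$ and
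$$
q=k^{-(\sqrt{c/2}-\sqrt{1+2\gamma})^2+o(1)}\le k^{-2\gamma},\qquad(C\delta)^{r-1}=o(w)\ \text{ for every constant }C.\tag{2}
$$
Finally, let $\psi(u)=\mathbb E\,\mathrm{sign}(u+Z)$ for $Z\sim\mathcal N(0,1)$. This function is odd, increasing and $1$-Lipschitz. It satisfies $\psi'(0)=\sqrt{2/\pi}$, and $\psi(u)\ge u/2$ on $[0,1]$.

**Step 1: We construct a decoder and a guard region for an arbitrary separated set.**

**Lemma 1 (Uniform decoding).** *There is $\gamma_0=\gamma_0(c,\tau)>0$ such that the following holds for $\gamma\le\gamma_0$. Every nonempty $(\Delta-1)$-separated set $S$ with $|S|\le k$ has a decoder $\hat x_S\in S$, computed from $Y'$ and independent randomness, with*
$$
\mathbb P_y(\hat x_S\ne x)\le k^{-2\gamma}\qquad\text{whenever }x\in S\text{ and }\|y-x\|\le1.
$$

*Proof.* Rescale so that $Y'$ has identity covariance. The points $x_i$ of $S$ then have squared distances at least $D=c'\log k$, for a fixed $c'\in(4,c/(1+\tau^2))$.

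First consider the configuration $\sqrt{D/2}\,e_i$, $i\le|S|$, decoded by the largest coordinate. Fix $u\in(\sqrt2,\sqrt{c'/2})$. An error requires either the correct coordinate to fall below $u\sqrt{\log k}$ or another coordinate to exceed it. So the error probability at each point is at most
$$
k^{-(\sqrt{c'/2}-u)^2/2}+k^{1-u^2/2}\le2k^{-\gamma_1}
$$
for some $\gamma_1>0$.

Next, fix a prior $(\lambda_i)$. For a configuration with Gram matrix $\Sigma$, the Bayes probability of correct decoding is
$$
\mathbb E\max_i\lambda_iL_i,\qquad L_i=e^{G_i-\Sigma_{ii}/2},\quad G\sim\mathcal N(0,\Sigma).
$$
For $\rho>1$, let $\Phi(L)=(\sum_i(\lambda_iL_i)^\rho)^{1/\rho}$. Its second derivatives satisfy $\Phi_{ij}\le0$ for $i\ne j$. Since $\Phi$ is homogeneous of degree one, $\sum_jL_j\Phi_{ij}=0$ for each $i$.

Let $B=(\langle x_i,x_j\rangle)_{ij}-(D/2)I$, and take $\Sigma=(D/2)I+\vartheta B$ for $\vartheta\in[0,1]$. Differentiate in $\vartheta$ and use Gaussian integration by parts, which is justified because all terms grow at most exponentially in $G$. The terms involving first derivatives of $\Phi$ cancel against the derivative of $-\Sigma_{ii}/2$. We obtain
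$$
\frac d{d\vartheta}\mathbb E\Phi(L)=\frac12\sum_{i,j}B_{ij}\,\mathbb E[L_iL_j\Phi_{ij}]
=-\frac14\sum_{i\ne j}\big(\|x_i-x_j\|^2-D\big)\,\mathbb E[L_iL_j\Phi_{ij}]\ge0.
$$
The second equality uses the zero row sums and the identity $B_{ii}+B_{jj}-2B_{ij}=\|x_i-x_j\|^2-D$. Letting $\rho\to\infty$ shows that the Bayes error of $S$ is at most $2k^{-\gamma_1}$ under every prior.

The vectors of error probabilities of randomized decoders form a convex set. Suppose this set missed $\{z:\max_iz_i<3k^{-\gamma_1}\}$. A separating hyperplane would then give a prior with Bayes error at least $3k^{-\gamma_1}$, a contradiction. Hence some decoder has error below $3k^{-\gamma_1}$ at every point of $S$.

If $\|y-x\|\le1$, the likelihood ratio of $Y'$ under $y$ to $Y'$ under $x$ has second moment at most $e$. By Cauchy–Schwarz, the error under $y$ is at most $(3ek^{-\gamma_1})^{1/2}$. We may take $\gamma_0=\gamma_1/5$. $\square$

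**Lemma 2 (Guard region).** *Let $|P|\le k$, and let $x$ be at distance at least $\Delta-1$ from every point of $P$. Define*
$$
A(x,P)=\big\{z:\langle z-x,p-x\rangle\le t\|p-x\|\text{ for all }p\in P\big\}.
$$
*If $\|y-x\|\le1$, then $\mathbb P_y(Y\notin A(x,P))\le k^{-2\gamma}$. If $y$ is within distance $1$ of $P$, then $\mathbb P_y(Y\in A(x,P))\le q$.*

*Proof.* For each $p$, the variable $\langle Y-x,p-x\rangle/\|p-x\|$ is Gaussian with variance one. In the first case its mean is at most $1$, and a union bound gives $ke^{-(t-1)^2/2}=k^{-2\gamma}$. In the second case its mean is at least $\Delta-2$ for the point $p$ near $y$. $\square$

**Step 2: We make the mean of a test vanish to high order on a separated set.**

**Lemma 3 (Orthogonalization).** *Let $K=8\cdot3^r$, and let $P$ be $(\Delta-1)$-separated with $|P|\le k$. Suppose $\|f_0\|_\infty\le1$ and $\|f_0\|_p\le\alpha\le k^{-\gamma}$ for all $p\in P$. Then there is a function $h$ with $\|h\|_\infty\le K\alpha$ such that $f=f_0-h$ satisfies $\|f\|_\infty\le2$ and*
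$$
|\mathbb E_yf|\le2\|y-p\|^{r+1}\qquad\text{whenever }p\in P\text{ and }\|y-p\|\le1.\tag{3}
$$

*Proof.* If $P$ is empty, take $h=0$. Otherwise, let $\Pi_p$ be the orthogonal projection in $L^2(\mathbb P_p)$ onto polynomials of degree at most $r$.

Consider any such polynomials $(T_p)_{p\in P}$ with $\|T_p\|_p\le1$. Put $M=4\cdot3^r$, let $\bar T_p$ be $T_p$ clipped to $[-M,M]$, and define
$$
h_1(Y)=\mathbb E\big[\bar T_{\hat x_P}(Y)\mid Y\big].
$$
Then $\|h_1\|_\infty\le M$. Since $|T_p-\bar T_p|\le T_p^2/M$, hypercontractivity (Lemma 7) gives
$$
\|T_p-\bar T_p\|_p\le3^r/M=1/4.
$$
Jensen's inequality and Lemma 1 give
$$
\|\bar T_p-h_1\|_p\le2M\,\mathbb P_p(\hat x_P\ne p)^{1/2}\le2Mk^{-\gamma}\le1/4.
$$
So the residual polynomials $T_p-\Pi_ph_1=\Pi_p(T_p-h_1)$ all have norm at most $1/2$.

Apply the same construction to the rescaled residuals, repeat, and sum the resulting uniformly convergent series. The sum is bounded by $2M=K$, and its projection at every $p\in P$ is exactly $T_p$. Taking $T_p=\Pi_pf_0/\alpha$ and multiplying by $\alpha$, we obtain $h$ with $\|h\|_\infty\le K\alpha\le1$ and $\Pi_pf=0$ for all $p\in P$.

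Finally, the degree-$\ell$ Hermite component of $d\mathbb P_y/d\mathbb P_p$ has squared norm $\|y-p\|^{2\ell}/\ell!$. Therefore
$$
|\mathbb E_yf|\le\|f\|_p\Big(\sum_{\ell>r}\frac{\|y-p\|^{2\ell}}{\ell!}\Big)^{1/2}\le2\|y-p\|^{r+1}.\qquad\square
$$

**Step 3: We locate every center to accuracy $O(\delta)$.**

We begin with a finite set of candidate locations.

**Lemma 4 (Candidate set).** *From $O(d\log k/w)$ samples one can construct $\mathcal C\subset\mathbb Q^d$ with $\log|\mathcal C|\le Cd\log^2k$ such that, with probability at least $1-2/k$, every center is within $1/k$ of $\mathcal C$.*

*Proof.* Let $d_0=d\lceil10\log k\rceil$, and draw $\lceil2d_0/w\rceil$ samples. By the Chernoff bound, a given component receives fewer than $d_0$ samples with probability at most $e^{-d_0/4}\le k^{-2}$. The average of its first $d_0$ samples is farther than $1$ from its center with probability $\mathbb P(\chi_d^2>d_0)\le2^{d/2}e^{-d_0/4}\le k^{-2}$.

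There are at most $(9/w)^{d_0}$ subsets of $d_0$ samples. Cover the unit ball around the average of each subset by a rational $(1/k)$-net of size at most $(5k)^d$. Let $\mathcal C$ be the union of these nets. $\square$

Let $\mathcal M_{\mathcal C}$ consist of the measures in $\mathcal M$ whose centers are all within $1/k$ of $\mathcal C$.

For a constant $s\ge1$, call an atom $x$ of $\mu$ and an atom $x'$ of $\nu$ *$s$-close* if
$$
\|x-x'\|\le s\delta\qquad\text{and}\qquad\big|\log(\mu\{x\}/\nu\{x'\})\big|\le s.
$$
Let $D_s(\mu,\nu)$ be the $\mu$-mass of the atoms of $\mu$ that have no $s$-close atom in $\nu$, plus the same quantity with $\mu$ and $\nu$ exchanged. By separation, an atom of a measure in $\mathcal M$ is within distance $1$ of at most one atom of any other measure in $\mathcal M$.

**Lemma 5 (Global tests).** *Fix a constant $s\ge1$. Let $\pi\in\mathcal M$, $\omega\in[w,2]$ and $\log|\mathcal C|\le Cd\log^2k$, and put*
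$$
\mathcal H=\{\mu\in\mathcal M_{\mathcal C}:D_s(\mu,\pi)\le\omega\}.
$$
*There is a family $\mathcal F$ of functions bounded by $2$ with the following properties.*

1. *$\log|\mathcal F|\le C(\omega/w)\,d\log^2k$.*
2. *$\mathbb E_\mu f^2\le C\omega wV$ for all $f\in\mathcal F$ and $\mu\in\mathcal H$.*
3. *If $\mu,\nu\in\mathcal H$ and $|\mathbb E_\mu f-\mathbb E_\nu f|\le\tau\omega\delta^2/13$ for all $f\in\mathcal F$, then $D_{2s}(\mu,\nu)\le\omega\delta$.*

*Proof.* **Construction.** Let $m=\lfloor(1+e^s)\omega/w\rfloor$. Consider all tuples $(P,X,X',G,G')$ such that:

- $P\subseteq\operatorname{supp}\pi$ and $\pi(P)\ge1-2\omega$;
- $X$ and $X'$ are subsets of $\mathcal C\setminus P$ with at most $m$ points each;
- $P\cup X$ and $P\cup X'$ are each nonempty, $(\Delta-1)$-separated, and of size at most $k$;
- $G\subseteq X$ and $G'\subseteq X'$.

For each tuple, let $\hat x=\hat x_{P\cup X}$, $\hat x'=\hat x_{P\cup X'}$ and $A=\bigcup_{x\in X\cup X'}A(x,P)$. With $\mathrm{sign}(0)=0$, define a location test and a weight test:
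$$
f_0^{\rm loc}(Y)=\mathbf 1_A(Y)\,\mathbb E\big[\mathbf 1\{\hat x\in G\}\,\mathrm{sign}\langle Y''-\hat x',\hat x-\hat x'\rangle\mid Y\big],
$$
$$
f_0^{\rm wt}(Y)=\mathbf 1_A(Y)\,\mathbb P(\hat x\in G,\ \hat x'\in G'\mid Y).
$$
By Lemmas 1 and 2, both satisfy
$$
\mathbb E_yf_0^2\le\mathbb E_y|f_0|\le\alpha^2:=\min\{k^{-2\gamma},2mq\}\qquad\text{for $y$ within distance $1$ of $P$.}\tag{4}
$$
Apply Lemma 3 on $P$ to both tests, and let $\mathcal F$ consist of all the resulting functions $f=f_0-h$.

**Size.** The set $P$ omits at most $m$ atoms of $\pi$. Hence $|\mathcal F|\le2(k+1)^m(|\mathcal C|+1)^{2m}4^m$, which proves property 1.

**Second moment.** Let $\mu\in\mathcal H$. Its atoms that are not $s$-close to an atom of $\pi$ in $P$ have total mass at most $\omega+2e^s\omega$. At every other atom $y$, (4) gives $\mathbb E_yf^2\le2(1+K^2)\alpha^2$. Thus
$$
\mathbb E_\mu f^2\le C(\omega+mq)\le C\omega(1+q/w)=C\omega wV.
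$$

**Separation.** Suppose $\mu,\nu\in\mathcal H$ and $D_{2s}(\mu,\nu)>\omega\delta$. We exhibit a test that violates the hypothesis of property 3.

Let $P$ consist of the atoms of $\pi$ that have an $s$-close atom in both $\mu$ and $\nu$. Then $\pi(P)\ge1-2\omega$. Let $U$ and $U'$ be the atoms of $\mu$ and $\nu$, respectively, that are not $s$-close to an atom in $P$. An atom of $U$ either has no $s$-close atom in $\pi$, or is $s$-close to an atom of $\pi$ that has none in $\nu$. The same holds for $U'$ with the roles exchanged. Therefore
$$
\mu(U),\ \nu(U')\le(1+e^s)\omega.
$$
Round $U$ and $U'$ to subsets $X$ and $X'$ of $\mathcal C$, moving each point by at most $1/k$. The points of $P\cup X$ correspond bijectively to the atoms of $\mu$, with displacements at most $s\delta$. The same holds for $P\cup X'$ and $\nu$. So $P,X,X'$ satisfy the conditions of the construction.

For any test built from these sets, use (3) at the atoms outside $U$ and $U'$, and use $\|h\|_\infty\le Kk^{-\gamma}=K\delta^3$ at the atoms inside. The total error is at most $4(s\delta)^{r+1}+C\omega\delta^3$. By (2) and $\omega\ge w$, we obtain
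$$
\mathbb E_\mu f-\mathbb E_\nu f=\sum_{y\in U}\mu\{y\}\,\mathbb E_yf_0-\sum_{y\in U'}\nu\{y\}\,\mathbb E_yf_0+o(\omega\delta^2).\tag{5}
$$

The atoms outside $U$ and $U'$ form $2s$-close pairs. Hence every atom counted by $D_{2s}(\mu,\nu)$ lies in $U$ or $U'$. Such an atom is of one of two kinds. Either it is farther than $2s\delta$ from the other support, or it belongs to a pair in $U\times U'$ at distance at most $2s\delta$ whose weights differ by a factor greater than $e^{2s}$. Split the first kind according to its measure, and the second according to which measure is heavier. One of these four groups has mass at least $\omega\delta/4$. After exchanging $\mu$ and $\nu$ if necessary, one of the following cases holds.

*Case 1: a set $W\subseteq U$ with $\mu(W)\ge\omega\delta/4$ is farther than $2s\delta$ from $\operatorname{supp}\nu$.*

Let $G$ be the rounding of $W$, and use the location test. At any $y\in U\cup U'$, removing the factor $\mathbf 1_A$ changes its mean by at most $k^{-2\gamma}$. The vector $Y''$ is independent of $(\hat x,\hat x')$. So, conditionally on values $\hat x\ne\hat x'$, the sign has mean
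$$
\psi\left(\frac{\langle y-\hat x',\hat x-\hat x'\rangle}{\|\hat x-\hat x'\|\sqrt{1+\tau^{-2}}}\right).\tag{6}
$$
By Lemma 1, each of the following holds with probability at least $1-k^{-2\gamma}$.

- If $y\in U\setminus W$, then $\hat x\notin G$.
- If $y\in U'$, then $\|\hat x'-y\|\le1/k$. The absolute value of (6) is then at most $1/k$.
- If $y\in W$, then $\hat x\in G$ and $\|\hat x-y\|\le1/k$. Every point of $P\cup X'$ is then at distance at least $2s\delta-2/k$ from $\hat x$. So (6) is at least $\psi(\tau\delta/\sqrt2)\ge\tau\delta/3$.

Since $1/k\le k^{-2\gamma}=\delta^6$, equation (5) gives
$$
\mathbb E_\mu f-\mathbb E_\nu f\ge\tau\omega\delta^2/12-o(\omega\delta^2).
$$

*Case 2: sets $W\subseteq U$ and $W'\subseteq U'$ are paired at distance at most $2s\delta$, with $\nu(W')\le\mu(W)/2$ and $\mu(W)+\nu(W')\ge\omega\delta/4$.*

Let $G$ and $G'$ be their roundings, and use the weight test. Each $y\in W\cup W'$ is within distance $1$ of both $G$ and $G'$, so $\mathbb E_yf_0\ge1-3k^{-2\gamma}$. For $y\in U\setminus W$ or $y\in U'\setminus W'$, we have $0\le\mathbb E_yf_0\le k^{-2\gamma}$. Hence (5) gives
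$$
\mathbb E_\mu f-\mathbb E_\nu f\ge\mu(W)-\nu(W')-o(\omega\delta^2)\ge\omega\delta/12-o(\omega\delta^2).
$$

In both cases the difference exceeds $\tau\omega\delta^2/13$. This proves property 3. $\square$

We can now describe the global stage of the estimator. Construct $\mathcal C$ by Lemma 4. Start from any $\pi\in\mathcal M$ with $s=1$ and $\omega=2$, so that the true measure satisfies $D_s(\mu,\pi)\le\omega$.

While $\omega\ge w$, apply the selection rule of Lemma 8 to the class $\mathcal H$ and the family $\mathcal F$ of Lemma 5. Use fresh samples, tolerance $\tau\omega\delta^2/13$ and failure probability $1/k$. If the rule returns $\nu$, replace $(\pi,s,\omega)$ by $(\nu,2s,\omega\delta)$. Property 3 preserves the inequality $D_s(\mu,\pi)\le\omega$.

The number of samples in a round is at most
$$
C\cdot\frac{\omega wV}{\omega^2\delta^4}\cdot\frac\omega w\,d\log^2k=C\delta^{-4}Vd\log^2k,\tag{7}
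$$
which does not depend on $\omega$. There are at most $\lceil3a/\gamma\rceil+1$ rounds, so $s$ remains bounded by a constant.

At termination, $D_s(\mu,\pi)<w$. Every atom has mass at least $w$, so $D_s(\mu,\pi)=0$. Thus, with probability $1-O(1/k)$, we have found $\pi=\sum_{i\le k'}v_i\delta_{p_i}$ such that, after relabeling,
$$
\|p_i-x_i\|\le s\delta,\qquad|\log(w_i/v_i)|\le s,\qquad v_i\ge w\qquad(i\le k').\tag{8}
$$

**Step 4: We refine the estimate to accuracy $\varepsilon$.**

**Lemma 6 (Local tests).** *Fix a constant $s\ge1$. Let $P=\{p_1,\dots,p_{k'}\}$ be $(\Delta-1)$-separated with $k'\le k$, let $v_i\ge w$, and let $0<b\le2s\delta$. Let $\mathcal H$ be the set of probability measures $\sum_iw_i\delta_{x_i}$ with $\|x_i-p_i\|\le b$ and $|\log(w_i/v_i)|\le s$ for all $i$. For each $i$ there is a family $\mathcal F_i$ of at most $5^d+1$ functions bounded by $2$ with the following properties.*

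1. *$\mathbb E_\mu f^2\le Cv_i^2V$ for all $f\in\mathcal F_i$ and $\mu\in\mathcal H$.*
2. *Suppose $\mu=\sum_jw_j\delta_{x_j}$ and $\nu=\sum_jw_j'\delta_{x_j'}$ belong to $\mathcal H$, and $|\mathbb E_\mu f-\mathbb E_\nu f|\le e^{-s}v_ib/25$ for all $f\in\mathcal F_i$. Then $\|x_i-x_i'\|\le b/2$ and $|w_i'/w_i-1|\le b/2$.*

*Proof.* Let $A=A(p_i,P\setminus\{p_i\})$. Let $\chi$ range over the constant function $1$ and the functions $\mathrm{sign}\langle u,\cdot-p_i\rangle$, where $u$ runs over a $\frac12$-net of the unit sphere of size at most $5^d$.

By Lemma 2 and (2), we may apply Lemma 3 to $f_0=\chi\mathbf 1_A$ on $P\setminus\{p_i\}$ with $\alpha=\sqrt q$. Let $\mathcal F_i$ consist of the resulting functions. Then $\mathbb E_\mu f^2\le4w_i+Cq\le Cv_i^2V$, which is property 1.

Write $f=\chi+R$, where $R=-\chi\mathbf 1_{A^c}-h$. For $\|y-p_i\|\le1$, we have $\|R\|_y\le(1+K)k^{-\gamma}=o(1)$. Moreover,
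$$
\|\nabla_y\mathbb E_yR\|=\|\mathbb E_y[R(Y)(Y-y)]\|\le\|R\|_y.
$$
So on this ball, the function $g(y)=\mathbb E_yf$ agrees with $1$, or with $\psi(\langle u,y-p_i\rangle)$, up to $o(1)$ in both value and gradient.

By (3), the other components contribute at most $4b^{r+1}$ to $|\mathbb E_\mu f-\mathbb E_\nu f|$. By (2), this is $o(wb)$. Dividing the hypothesis of property 2 by $w_i$ therefore gives
$$
\big|g(x_i)-g(x_i')+(1-w_i'/w_i)\,g(x_i')\big|\le b/20.\tag{9}
$$
Put $\beta=\|x_i-x_i'\|$ and $\lambda=|1-w_i'/w_i|$. For $\chi=1$, inequality (9) yields
$$
(1-o(1))\lambda\le b/20+o(1)\beta.
$$
Next choose $u$ in the net with $\langle u,x_i-x_i'\rangle\ge\beta/2$. Since $b=o(1)$ and $\psi'(0)>0.79$, the corresponding $g$ satisfies $g(x_i)-g(x_i')\ge\beta/3$ and $g(x_i')=o(1)$. Inequality (9) now yields
$$
\beta/3\le b/20+o(1)\lambda.
$$
Together these give $\beta+\lambda\le(1/5+o(1))b\le b/2$. $\square$

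Let $\varepsilon'=\min\{\varepsilon,\delta\}$, and let $J\ge1$ be the least integer with $2^J\varepsilon'\ge s\delta$. Then $2^J\varepsilon'\le2s\delta$. Start from (8).

For $j=J,J-1,\dots,1$, set $b=2^j\varepsilon'$. Apply Lemma 8 to the class $\mathcal H$ and the families $\mathcal F_i$ of Lemma 6, with the tolerances of property 2, fresh samples, and failure probability $2^{-j}/k$. Replace the points $p_i$ by the selected centers, and keep the numbers $v_i$ unchanged.

After a successful round, every $p_i$ is within $b/2$ of $x_i$. The new points are therefore $(\Delta-1)$-separated, and the true measure belongs to the next class $\mathcal H$. The measure selected in the last round has center errors and relative weight errors at most $\varepsilon'$. The total number of samples in these rounds is at most
$$
\sum_{j\ge1}\frac{CV(d+\log k+j)}{4^j\varepsilon'^2}\le\frac{C\delta^{-2}Vd\log k}{\varepsilon^2}.
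$$

Adding (7) and the cost of Lemma 4, the estimator uses at most
$$
C\,k^{4\gamma/3}\log^2k\cdot\frac d{\varepsilon^2}\Big(\frac1w+\frac q{w^2}\Big)
$$
samples and fails with probability $O(1/k)$. If an earlier failure makes some round impossible to run, it returns an arbitrary answer. By (2), the exponent of $k$ in this bound tends to $\Gamma(a,c)$ as $\gamma\to0$. Choosing $\gamma$ small in terms of $\eta$ proves Theorem 1. $\square$

## B Proof of Optimality

### B.1 Proof of Theorem 2

**Theorem 2 (restated).** *If $a\ge1$, $c>0$ and $d/\log k\to\infty$, then $n^*(\varepsilon)\ge(d/\varepsilon^2)k^{\Gamma(a,c)-o(1)}$, uniformly over $\varepsilon\in(0,1]$.*

Increasing $c$ shrinks the class $\mathcal M$, and $\Gamma(a,c)=\Gamma(a,2)$ for $c\le2$. So we may assume $c\ge2$. Write $\mathbb R^d=\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1=\lfloor d/2\rfloor$, and fix $\eta\in(0,1/2)$.

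**Step 1: We surround the origin by $k-1$ centers.**

Draw $u_1,\dots,u_{k-1}$ independently from $\mathcal N\big(0,(1+\eta)^2\Delta^2I_{d_1}/d_1\big)$. By $\chi^2$ concentration, with probability $1-k^2e^{-\Omega_\eta(d)}=1-o(1)$,
$$
\Delta\le\|u_j\|\le(1+2\eta)\Delta\quad\text{for all }j,\qquad\|u_i-u_j\|\ge\Delta\quad\text{for all }i\ne j.\tag{10}
$$

Call $z\in\mathbb R^{d_1}$ *exposed* if
$$
\max_j\langle u_j,z\rangle<\Delta\sqrt{2(1-\eta)\log k}.
$$
Fix $z$ with $\|z\|^2\ge d_1/(1+\eta)^2$. The inner products $\langle u_j,z\rangle$ are independent centered Gaussians with variance at least $\Delta^2$. Each exceeds the threshold with probability at least $k^{-1+\eta-o(1)}$. So $z$ is exposed with probability at most $\exp(-k^{\eta-o(1)})$.

A standard Gaussian vector $Z$ violates the condition on the norm with probability $e^{-\Omega_\eta(d)}$. Both probabilities are $o(w)$. By Fubini's theorem and Markov's inequality, we can fix $u_1,\dots,u_{k-1}$ that satisfy (10) and for which $\mathbb P(Z\text{ is exposed})\le w$.

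At every point $z$ that is not exposed,
$$
L(z):=\frac1{k-1}\sum_je^{\langle u_j,z\rangle-\|u_j\|^2/2}\ \ge\ q_\eta:=k^{-1+\sqrt{2c(1-\eta)}-(1+2\eta)^2c/2}.
$$
We have $q_\eta\le1$, and the exponent of $q_\eta$ tends to $-(\sqrt{c/2}-1)^2$ as $\eta\to0$. Splitting according to whether $Z$ is exposed gives
$$
\mathbb E\frac1{w+(1-w)L(Z)}\le\frac2{w+q_\eta}+1\le\frac4{w+q_\eta}.\tag{11}
$$

**Step 2: We move the hidden center and apply Fano's inequality.**

For $\theta\in\mathbb R^{d_2}$, define
$$
\mu_\theta=w\,\delta_{(0,\theta)}+\frac{1-w}{k-1}\sum_j\delta_{(u_j,0)}.
$$
By (10) and $w\le1/k$, this measure belongs to $\mathcal M$. It is uniform when $a=1$.

The density of $\mathbb P_{\mu_\theta}$ with respect to $\mathcal N(0,I_d)$ is
$$
we^{\langle\theta,z_2\rangle-\|\theta\|^2/2}+(1-w)L(z_1).
$$
Under $\mathcal N(0,I_d)$, the blocks $z_1$ and $z_2$ are independent. Hence, by (11),
$$
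\chi^2(\mathbb P_{\mu_\theta}\,\|\,\mathbb P_{\mu_0})
=w^2\big(e^{\|\theta\|^2}-1\big)\,\mathbb E\frac1{w+(1-w)L(Z)}
\le\frac{4w^2\big(e^{\|\theta\|^2}-1\big)}{w+q_\eta}.\tag{12}
$$

Let $\Theta$ be a maximal $3\varepsilon$-separated subset of the ball of radius $6\varepsilon$ in $\mathbb R^{d_2}$. Comparing volumes gives $|\Theta|\ge2^{d_2}$. An $\varepsilon$-accurate estimate of $\mu_\theta$ determines $\theta\in\Theta$. Fano's inequality, the bound $\mathrm{KL}\le\chi^2$ and (12) show that any estimator with success probability $2/3$ needs
$$
\frac23d_2\log2-\log2\le n\cdot\frac{4e^{36}w^2\varepsilon^2}{w+q_\eta}.
$$
Therefore
$$
n^*(\varepsilon)\ge c_0\,\frac d{\varepsilon^2}\Big(\frac1w+\frac{q_\eta}{w^2}\Big)
$$
for an absolute constant $c_0>0$ and all large $k$. Letting $\eta\to0$ proves the theorem. Only one center varies over the family, and the weights are fixed. $\square$

### B.2 Proof of Corollary 2

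We use the notation of Appendix A. By Cauchy–Schwarz, every bounded $f$ satisfies
$$
|\mathbb E_\mu f-\mathbb E_\nu f|\le H(\mathbb P_\mu,\mathbb P_\nu)\sqrt{2\mathbb E_\mu f^2+2\mathbb E_\nu f^2}.\tag{13}
$$
Suppose $H^2(\mathbb P_\mu,\mathbb P_\nu)\le\delta^5\varepsilon^2/V$. We show that the centers can be matched within $\varepsilon$.

Apply Lemma 5 with $\pi=\nu$ and $\mathcal C=\operatorname{supp}\mu\cup\operatorname{supp}\nu$, starting from $s=1$ and $\omega=2$. For $\omega\ge w$, the right side of (13) is at most $C\delta^{5/2}\sqrt{\omega w}=o(\omega\delta^2)$ for every test. So property 3 applies in every round. After a bounded number of rounds, $D_s(\mu,\nu)=0$.

Let $b\le s\delta$ be the largest distance between matched centers, and suppose $b>\varepsilon$. Apply Lemma 6, taking $p_i$ and $v_i$ to be the centers and weights of $\nu$. For $f\in\mathcal F_i$, the right side of (13) is at most $C\delta^{5/2}\varepsilon v_i=o(v_ib)$. Property 2 then gives $b\le b/2$, a contradiction. Letting $\gamma\to0$ proves the lower bound on $H^2$.

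For optimality, take $\mu_0$ and $\mu_\theta$ from Appendix B.1 with $\|\theta\|=2\varepsilon$. Their centers cannot be matched within $\varepsilon$. The bound $H^2\le\chi^2$ and (12) give the matching exponent as $\eta\to0$. $\square$

## C Auxiliary Lemmas

**Lemma 7 (Gaussian hypercontractivity; Janson, 1997, Chapter 5).** *If $T$ is a polynomial of degree at most $r$ on $\mathbb R^d$ and $Y\sim\mathcal N(y,I_d)$, then*
$$
\big(\mathbb ET(Y)^4\big)^{1/4}\le3^{r/2}\big(\mathbb ET(Y)^2\big)^{1/2}.
$$

**Lemma 8 (Selection by tests).** *Let $\mathcal H$ be a class of mixing measures, and let $\mathcal F$ be a finite family of functions bounded by $2$. For each $f\in\mathcal F$, let $0<\zeta_f\le\sigma_f^2$, where $\mathbb E_\mu f^2\le\sigma_f^2$ for all $\mu\in\mathcal H$. Let $\kappa\in(0,1)$. There is an absolute constant $C_0$ such that, from*
$$
n\ge C_0\max_{f\in\mathcal F}\frac{\sigma_f^2}{\zeta_f^2}\cdot\log\frac{2|\mathcal F|}\kappa
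$$
*samples of $\mathbb P_\mu$ with $\mu\in\mathcal H$, one can select $\nu\in\mathcal H$ that, with probability at least $1-\kappa$, satisfies $|\mathbb E_\mu f-\mathbb E_\nu f|\le\zeta_f$ for every $f\in\mathcal F$.*

*Proof.* By Bernstein's inequality and a union bound, with probability at least $1-\kappa$, every empirical mean is within $\zeta_f/3$ of $\mathbb E_\mu f$. Fix a countable subset of $\mathcal H$ whose vectors $(\mathbb E_\nu f)_{f\in\mathcal F}$ are dense among those of $\mathcal H$. Select its first member whose means are all within $\zeta_f/2$ of the empirical means. On the event above, such a member exists, and the triangle inequality gives the claim. $\square$

The candidate set has rational coordinates, and each selection is made from a countable set. The estimator of Appendix A therefore has countably many possible states and is measurable.
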